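# Fastest distributed averaging on random networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, to leading order, the best convergence factor that symmetric weights of either sign can achieve for distributed linear averaging on the random graph $G(n,p)$. When the mean degree $d=np$ satisfies $\log n\le d=o(n)$, the optimal factor is asymptotic to $(d_*(1-d_*/d))^{-1/2}$, where $d_*$ is the smaller of $d/2$ and one plus the minimum degree. There is thus a transition at $d\approx6.518\log n$. Below it the least connected node sets the rate, and above it the factor is asymptotic to $2/\sqrt d$. Explicit weights, computed from $d$ and nearby degrees, attain these values.

For fixed $p\in(0,1)$ the optimal factor is asymptotic to $c(p)/\sqrt n$ for an explicit function $c$, with $c(1/2)\approx1.326$. In this case every optimal weight matrix has a positive fraction of its eigenvalues near each of the two critical values. All of these statements hold with probability tending to one.

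*Keywords:* Distributed consensus; Random graph; Spectral norm; Semidefinite programming; Phase transition

## 1. Introduction

Let $G$ be an undirected graph on the nodes $1,\ldots,n$, and let $\mathcal N_i$ be the set of neighbors of node $i$. Each node holds a number, and the nodes seek the average of these numbers by running $x(t+1)=Wx(t)$. We call a real matrix $W$ *feasible* if it is symmetric, satisfies $W\mathbf 1=\mathbf 1$, and vanishes on the *non-edges*, i.e., the pairs of distinct nonadjacent nodes. Its convergence factor is the spectral norm $\|W-J\|$, where $J=\mathbf 1\mathbf 1^{\mathrm T}/n$.

Xiao and Boyd [21] showed that minimizing this factor is a semidefinite program, the *fastest distributed linear averaging* (FDLA) problem. Their largest example is a random graph with 10 000 nodes and 100 000 edges. There a subgradient method reaches the factor 0.473, with no bound on how much further one could go. On a smaller geometric graph they observed that many eigenvalues of the optimal matrix gather at the critical values $\pm\|W-J\|$.

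For nonnegative weights, the problem is that of the fastest mixing Markov chain [7], whose spectral gap obeys Cheeger inequalities [13,17]. These give little information when the convergence factor is small. Bounds of Alon–Boppana type [15,19] do apply to small factors, but assume nonnegative weights. Much more is known about the unoptimized matrices of a random graph [4,10,11]. In particular, nodes of *large* degree create outlying adjacency eigenvalues when the mean degree is below about $2.59\log n$ [2,20].

The closest work on optimized weights concerns the Lovász theta function of $G(n,1/2)$, where only the largest eigenvalue is minimized and row sums are free. Potechin and Xu [18] proved that it is asymptotic to $\sqrt n$. Feige and Grinberg [9] had studied it heuristically, together with a version in which the spectral radius is minimized.

This paper finds the optimal value of the FDLA problem on random graphs, from the connectivity threshold up to any fixed density below one. We know of no earlier result that gives its leading constant.

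### 1.1. The FDLA problem on a random network

We take $G=G(n,p)$, in which each edge is present independently with probability $p$, and study
$$r^*=\min\{\|W-J\| : W\text{ feasible}\}.$$
For a disconnected graph $r^*=1$. Nonsymmetric weights with unit row and column sums cannot give a smaller per-step factor $\|W-J\|$, since $W$ may be replaced by $(W+W^{\mathrm T})/2$.

We write $q=1-p$ and $d=np$. The degrees are $d_i$, with minimum $d_{\min}$, and $D=\mathbf{diag}(d_i)$. The adjacency matrix is $A$, and $\bar A=A-p\mathbf 1\mathbf 1^{\mathrm T}$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. A *row norm* is the Euclidean norm of a row. The semicircle law $\sigma$ has density $\sqrt{4-x^2}/(2\pi)$ on $[-2,2]$. Logarithms are natural, and "whp" means with probability tending to one.

### 1.2. Outline

Section 2 states the results. Section 3 gives two lower bounds for sparse networks, and Section 4 constructs weights that match them. Section 5 treats dense networks. Section 6 gives numerical values, and Section 7 describes an extension and the cases left open.

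## 2. Optimal convergence factors

Let $H(a)=1-a+a\log a$. For $b\in[1,\infty]$, define $a(b)\in[0,1]$ by $H(a(b))=1/b$.

**Theorem 1.** *Suppose $\log n\le d=o(n)$, and let $d_*=\min\{d_{\min}+1,\,d/2\}$. Then*
$$r^*\sqrt{d_*(1-d_*/d)}\to1\quad\text{in probability.}$$
*In particular, if $d/\log n\to b\in(1,\infty]$ and $a=a(b)$, then in probability*
$$\sqrt d\,r^*\to\begin{cases}1/\sqrt{a(1-a)},& b<2/(1-\log2),\\ 2,& b\ge2/(1-\log 2).\end{cases}$$

For fixed $p\in(0,1)$, let $h(x)=\max\{-\theta,\min\{x,\theta\}\}$, where $\theta\in(0,2)$ is the unique value with $\int xh\,d\sigma=q$. Set
$$m=\int(|x|-\theta)_+\,d\sigma,\qquad c(p)=\sqrt{\theta/m}.\tag{1}$$

**Theorem 2.** *For fixed $p\in(0,1)$, we have $\sqrt n\,r^*\to c(p)$ in probability. Moreover, for each $\eta\in(0,1)$, whp every optimal $W$ has at least $(\sigma([\theta,2])-\eta)n$ eigenvalues in each of the intervals $[(1-\eta)r^*,r^*]$ and $[-r^*,-(1-\eta)r^*]$.*

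Some comments may help in reading these statements.

- In Theorem 1 it is nodes of *small* degree that matter. A row with few entries must have large entries in order to sum to one.
- If $d_{\min}=o(d)$, then $r^*\sim(d_{\min}+1)^{-1/2}$. For example, a minimum degree of one gives $r^*\approx1/\sqrt2$.
- The two theorems fit together. Since $p=\int x(x-h)\,d\sigma$ lies between $\theta m$ and $2m$, we have $\theta^2\le p\,c(p)^2\le2\theta$. Hence $\sqrt p\,c(p)\to2$ as $p\to0$.

Besides Chernoff bounds and the usual moment computation for the semicircle law, we use the following known results.

**(K1)** [3, Remark 3.13] Let $X$ be symmetric, with independent centered entries on and above the diagonal. Suppose $|X_{ij}|\le s_*$ and $\sum_j\mathbf EX_{ij}^2\le s^2$. Then, for a universal $C$,
$$\mathbf P(\|X\|\ge Cs+t)\le n\exp(-t^2/(Cs_*^2)).$$
In particular, for $d\ge\log n$, the ratio $\|\bar A\|/\sqrt d$ is bounded whp and has bounded moments.

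**(K2)** [4,10] If $d/\log n\to\infty$, and $p$ is fixed or tends to zero, then whp $\|\bar A\|\le(2+o(1))\sqrt{dq}$.

**(K3)** [2, Proposition 6.1] If $\log n\le d\le\log^3n$, then whp $\pm\bar A/\sqrt d\preceq(1+o(1))I+D/d$.

**(K4)** [5, Chapter 3] If $d/\log n\to b\in[1,\infty]$, then $d_{\min}/d\to a(b)$ in probability.

**(K5)** [16, Chapter 10] For fixed $p$ and $r\ge2$, a polynomial $F$ of degree $k$ in the edge indicators satisfies $\|F\|_{L^r}\le C(p,r)^k\|F\|_{L^2}$.

## 3. Lower bounds for sparse networks

### 3.1. A bound from distance layers

The first bound holds on every graph. It uses radial test vectors, as in [15], but arranges them so that the weights cancel whatever their signs.

**Lemma 3.** *Fix a node. Let $\Gamma_t$ be the set of nodes at distance $t$ from it, let $n_t=|\Gamma_t|$ with $n_{-1}=0$, and suppose $n_R>0$. Let $T$ be the symmetric tridiagonal matrix with zero diagonal and*
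$$T_{t,t+1}=\frac{n_t}{\sqrt{(n_{t-1}+n_t)(n_t+n_{t+1})}},\qquad t=0,\ldots,R-1.$$
*Then $r^*\ge\lambda_{\max}(T)-(n_0+\cdots+n_R)/n$.*

**Proof.** Let $u_t$ be the indicator of $\Gamma_{t-1}\cup\Gamma_t$, scaled to unit norm. The $u_t$ of a given parity are orthonormal, and $u_t^{\mathrm T}u_{t+1}=T_{t,t+1}$. The vector $u_t$ can change along an edge only if that edge joins $\Gamma_s$ to $\Gamma_{s+1}$ with $s\equiv t\pmod2$.

For a unit vector $(z_0,\ldots,z_R)$, put $f=\sum_{t\text{ even}}z_tu_t$ and $g=\sum_{t\text{ odd}}z_tu_t$. No edge sees a change in both $f$ and $g$. Hence every feasible $W$ satisfies
$$f^{\mathrm T}(I-W)g=\sum_{i<j}W_{ij}(f_i-f_j)(g_i-g_j)=0.$$
Both vectors are supported on $n_0+\cdots+n_R$ nodes, so
$$z^{\mathrm T}Tz=2f^{\mathrm T}g=2f^{\mathrm T}Wg\le2\Big(\|W-J\|+\frac{n_0+\cdots+n_R}{n}\Big)\|f\|\|g\|.$$
Finally, $2\|f\|\|g\|\le\|f\|^2+\|g\|^2=1$. □

### 3.2. A bound from the semicircle law

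**Lemma 4.** *If $\log n\le d=o(n)$, then whp $r^*\ge(2-o(1))/\sqrt d$.*

**Proof.** Let $S=(A-\mathbf EA)/\sqrt{dq}$ and $m_k=\int x^kd\sigma$. The moment computation gives $(S^k)_{11}\to m_k$ in probability. By symmetry among the nodes,
$$\mathbf E(S^k)_{12}^2\le\mathbf E(S^{2k})_{11}/(n-1)=O(1/n).$$
By (K1), the convergence of $(S^k)_{11}$ to $m_k$ and of $(S^k)_{12}$ to zero holds in every $L^r$. Since $q\to1$, the same facts hold for a matrix $S_0$ distributed as $S$ given that $\{1,2\}$ is a non-edge.

Given that $\{1,2\}$ is an edge, $S$ is distributed as $S_0+t(e_1e_2^{\mathrm T}+e_2e_1^{\mathrm T})$ with $t=(dq)^{-1/2}$. Then $(S^k)_{12}$ equals
$$(S_0^k)_{12}+t\sum_{i+j=k-1}\big[(S_0^i)_{11}(S_0^j)_{22}+(S_0^i)_{12}(S_0^j)_{12}\big]+O\big(t^2(1+\|S_0\|)^k\big).$$
We have $\sum_{i+j=k-1}m_im_j=m_{k+1}$ and $d=o(n)$. So, given the edge, $\sqrt d\,(S^k)_{12}\to m_{k+1}$ in $L^2$.

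Fix an odd polynomial $P$ with $P_1=\int xP\,d\sigma>0$. Let $Y_0=P(S)-P_1d^{-1/2}\mathbf 1\mathbf 1^{\mathrm T}$, and obtain $Y$ by setting its entries on the edges and the diagonal to zero. By the preceding estimates, whp $\|Y-Y_0\|_F=o(\sqrt n)$, and $Y-Y_0$ has $O(nd)$ nonzero entries. For feasible $W$ we get
$$\langle W-J,Y\rangle=-\mathbf 1^{\mathrm T}Y\mathbf 1/n=P_1n/\sqrt d+O(1)+o(\sqrt d),$$
while $\|Y\|_*\le n\int|P|\,d\sigma+o(n)$. Therefore
$$\sqrt d\,r^*\ge\frac{\int xP\,d\sigma}{\int|P|\,d\sigma}-o(1).$$
The ratio approaches 2 when $P$ approximates an odd function, nonnegative for $x>0$, that is concentrated near $\pm2$. □

## 4. Weights based on degrees

Let $\delta=\bar A\mathbf 1/d$, so that $d_i=d(1+\delta_i)$. By (K1), whp $\|\delta\|^2=O(n/d)$.

Our weights have a product form. Let $y\in\mathbf R^n$ vanish outside a set $\mathcal V$ of nodes, and put $Y=\mathbf{diag}(y)$ and $W^0=YAY/d$. Obtain $W'$ by adding self-weights so that the rows in $\mathcal V$ sum to one. Let $J'$ be the orthogonal projection onto the indicator of $\mathcal V$. Then
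$$\|W'-J'\|\le\|Y\bar AY\|/d+\max_i|W'_{ii}|+\|y-\mathbf 1\|^2/n.\tag{2}$$
Indeed, $W'-J'=\Pi'W'\Pi'$, where $\Pi'$ projects onto the zero-sum vectors supported on $\mathcal V$. Also $W^0=Y\bar AY/d+yy^{\mathrm T}/n$ and $\Pi'y=\Pi'(y-\mathbf 1)$.

### 4.1. Large mean degree

Suppose $d>\log^3n$, with $p$ fixed or tending to zero. Let $\mathcal V$ contain all nodes and take $y_i=d/d_i$. Whp $\max_i\delta_i^2=O(\log n/d)$.

Given $\mathcal N_i$, with $d_i=O(d)$, the quantity $\sum_{j\in\mathcal N_i}(d_j-1)$ is a sum of independent terms bounded by 2. Its mean is $d_i(n-2)p$ and its variance is $O(d^2)$. Bernstein's inequality gives $(A\delta)_i=O(\sqrt{\log n})$ for all $i$, whp.

Since $y_j=1-\delta_j+O(\delta_j^2)$, we have $(Ay)_i=d_i+O(\log n)$. The self-weights are thus $O(\log n/d)=o(d^{-1/2})$. By (2) and (K2), whp
$$r^*\le(2+o(1))\sqrt{q/d}.\tag{3}$$

### 4.2. Logarithmic mean degree

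Now suppose $\log n\le d\le\log^3n$. Fix $a_0\in(0,1/100]$ and $\varepsilon\in(0,1/4)$. Call node $i$ *low* if $d_i<a_0d$, and *atypical* if $|\delta_i|>\varepsilon$. Constants in this subsection may depend on $a_0$.

**Lemma 5.** *There is $K=K(\varepsilon)$ such that, for every fixed $R$, the following hold whp.*

*(a) All degrees are at most $4d$, at most $n^{1-\varepsilon^2/5}$ nodes are atypical, and each ball of radius $R$ contains at most one cycle.*

*(b) A connected subgraph with at most $R$ nodes has at most $K$ atypical nodes and at most one low node.*

*(c) If $d/\log n\to b\in(1,\infty)$, no node at distance $1,\ldots,R$ from a node of minimum degree is atypical.*

*(d) Uniformly in $i$, we have $\sum_{j\in\mathcal N_i}\delta_j^2=O(1)$ and $(A^2\delta)_i=O(d)$.*

**Proof.** By Chernoff's bounds, a given degree exceeds $4d$ with probability at most $n^{-2}$, and is atypical with probability at most $2e^{-\varepsilon^2d/4}$. For fixed $a'<1$, it is at most $a'd$ with probability at most $e^{-(H(a')-o(1))d}$. Two cycles in a ball give a connected subgraph with $O(R)$ nodes and more edges than nodes. The expected number of these is $O(d^{O(R)}/n)$. This proves (a).

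The expected number of trees with at most $R+1$ nodes is $O(nd^R)$. Given such a tree, its nodes have independent numbers of neighbors outside it. These numbers differ from the degrees by at most $R$, and the tail bounds above still apply. Part (b) follows if $(K+1)\varepsilon^2>4$, because $H(1/100)>0.9$.

For (c), count the paths of length at most $R$ from a node of degree at most $(a(b)+\eta)d$ to another node that is atypical. Their expected number is at most
$$n^{1-bH(a(b)+\eta)-b\varepsilon^2/4+o(1)}.$$
This tends to zero for small $\eta>0$. Now apply (K4).

For (d), we use (a) with radius 3. Condition on $\mathcal N_i$, with $d_i\le4d$. For $j\in\mathcal N_i$, let $d_j'$ count the neighbors of $j$ outside $\mathcal N_i\cup\{i\}$. The variables $d^{-1}(d_j'-d)^2\,1\{d_j'\le4d\}$ are independent and have uniformly exponential tails. Their sum is therefore $O(d)$ with probability at least $1-n^{-2}$. Since $d_j=d_j'+O(1)$ by (a), the first claim follows.

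Next expose the edges at the nodes of $\mathcal N_i$. This determines the set $\Gamma_2$ of nodes at distance two from $i$, and we may assume $|\Gamma_2|\le16d^2$. The number of edges from $\Gamma_2$ to the remaining nodes is binomial, with mean $d|\Gamma_2|+o(1)$. With probability at least $1-n^{-2}$ it deviates by $O(\sqrt{d^3\log n})=O(d^2)$. By (a), it follows that $\sum_{k\in\Gamma_2}\delta_k=O(d)$, and also that
$$(A^2\delta)_i=d_i\delta_i+\sum_{k\in\Gamma_2}\delta_k+O(1)=O(d).\qquad\square$$

Define $\Lambda(\alpha)=\alpha/\sqrt{\alpha-1}$ for $\alpha\ge2$, and $\Lambda(\alpha)=2$ for $\alpha\le2$. This function also locates the adjacency outliers in [2,20], with argument $d_i/d$. Here its argument will be $d/d_i$.

**Lemma 6.** *Let $F$ be the symmetric weight matrix of a rooted forest, with zero diagonal. Suppose its squared row norms are at most $\alpha\beta$ at the roots and at most $\beta$ elsewhere. Then $\|F\|\le\Lambda(\alpha)\sqrt\beta$.*

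**Proof.** We may assume $\beta=1$ and $\alpha\ge2$. Put $\kappa=\sqrt{\alpha-1}$. With sums over the children $j$ of node $i$,
$$2\Big|z_i\sum_jF_{ij}z_j\Big|\le\kappa^{-1}z_i^2\sum_jF_{ij}^2+\kappa\sum_jz_j^2.$$
Now sum over $i$. The coefficient of $z_i^2$ is at most $\alpha/\kappa$ at a root, and at most $\kappa^{-1}+\kappa$ elsewhere. Both equal $\Lambda(\alpha)$. □

Let $\mathcal V$ be the set of nodes that are not low, and let $d'=\min_{i\in\mathcal V}d_i$. We use the weights $W'$ given by
$$y_i=\Big(\sum_{j\in\mathcal N_i\cap\mathcal V}\frac1{d_j}\Big)^{-1},\qquad i\in\mathcal V.\tag{4}$$

**Proposition 7.** *If $\log n\le d\le\log^3n$, then whp these weights are well defined and*
$$\|W'-J'\|\le(1+o(1))\Lambda(d/d')/\sqrt d.$$

**Proof.** *Row sums.* Let $x_j=d/d_j$ on $\mathcal V$ and $x_j=0$ elsewhere. Then $x_j=1-\delta_j+O(\delta_j^2)$ for all $j$, and $y_j=d/(Ax)_j$ on $\mathcal V$. Lemma 5(d) gives
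$$\sum_{k\in\mathcal N_j}|\delta_k|=O(\sqrt d),\qquad (Ax)_j=d_j-(A\delta)_j+O(1).$$
In particular $(Ax)_j>0$ on $\mathcal V$, and
$$y_j-x_j=(A\delta)_j/d+O\big(|\delta_j|d^{-1/2}+d^{-1}\big).\tag{5}$$
This also holds at low nodes, where the left side is zero and $|\delta_j|\ge1/2$. Summing (5) over $j\in\mathcal N_i$ gives
$$(Ay)_i-(Ax)_i=(A^2\delta)_i/d+O(1)=O(1).$$
For $i\in\mathcal V$, row $i$ of $W^0$ therefore sums to $(Ay)_i/(Ax)_i=1+O(1/d)$.

From (5) we also have $y_j=x_j+O(d^{-1/2})$. Hence $\|y-\mathbf 1\|^2=O(n/d)$, all entries of $W^0$ are $O(1/d)$, and
$$\sum_j(W^0_{ij})^2=(1+o(1))/d_i\quad\text{uniformly for }i\in\mathcal V.\tag{6}$$
By (2), it remains to bound $M=Y\bar AY/d=W^0-yy^{\mathrm T}/n$. Let $\mathcal B$ be the set of atypical nodes, and let $\mathcal U$ be the set of nodes within a fixed distance $R$ of $\mathcal B$. By Lemma 5(a), $|\mathcal U|/n$ is at most a negative power of $n$. Subscripts will denote principal submatrices.

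*Away from $\mathcal B$.* By (K3), $\|M_{\mathcal B^c}\|\le(2+O(\varepsilon))/\sqrt d$.

*Near $\mathcal B$.* We prune the graph to a forest, an idea used in [2]. Consider a component of the graph induced on $\mathcal U$. Its atypical nodes are linked by paths of length at most $2R+1$. If there were more than $K$ of them, some $K+1$ would lie in a connected subgraph of bounded size. Lemma 5(b), applied with a larger radius, excludes this. The component therefore has bounded diameter, and so has at most one cycle.

Deleting at most $K$ edges from each component leaves a forest with at most one atypical node in each tree. Take that node, when present, as the root. The deleted edges contribute $O(K/d)$ to the norm. By (6) and Lemma 6 with $\beta=(1+2\varepsilon)/d$,
$$\|W^0_{\mathcal U}\|\le(1+O(\varepsilon))\Lambda(d/d')/\sqrt d.$$
The matrix $M_{\mathcal U}$ differs from $W^0_{\mathcal U}$ by $O(|\mathcal U|/n)$ in norm.

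*Joining the two bounds.* We use a quadratic partition of unity, as in the IMS localization formula for Schrödinger operators. Put
$$\phi_i=\frac{\pi}{2R}\min\{\mathrm{dist}(i,\mathcal B),R\},\qquad C_1=\mathbf{diag}(\sin\phi_i),\qquad C_2=\mathbf{diag}(\cos\phi_i).$$
Since $C_1^2+C_2^2=I$,
$$\|C_1MC_1+C_2MC_2\|\le\max\{\|M_{\mathcal B^c}\|,\|M_{\mathcal U}\|\}.$$
The remainder $M-C_1MC_1-C_2MC_2$ has entries $M_{ij}(1-\cos(\phi_i-\phi_j))$. The part coming from $W^0$ lies entrywise between zero and $2R^{-2}W^0_{\mathcal U}$, so its norm is at most $2R^{-2}\|W^0_{\mathcal U}\|$. The part coming from $yy^{\mathrm T}/n$ vanishes unless $i$ or $j$ is in $\mathcal U$, so its Frobenius norm is $O(\sqrt{|\mathcal U|/n})$. Thus whp
$$\|M\|\le\big(1+O(\varepsilon+R^{-2})\big)\Lambda(d/d')/\sqrt d.$$
The weights do not depend on $\varepsilon$ or $R$, so the proposition follows. □

### 4.3. Nodes of very small degree

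For a low node $v$ of degree $k$, define
$$W^v=\frac1{k+1}\Big(e_ve_v^{\mathrm T}+\sum_{j\in\mathcal N_v}\big(e_ve_j^{\mathrm T}+e_je_v^{\mathrm T}-e_je_j^{\mathrm T}\big)\Big).$$
Row $v$ sums to one, and all other rows sum to zero. The nonzero eigenvalues are among $\pm(k+1)^{-1/2}$ and $-(k+1)^{-1}$. By Lemma 5(b), these matrices have disjoint supports.

The matrix $W'+\sum_vW^v$ is feasible. Also $\|J'-J\|=\sqrt{1-|\mathcal V|/n}=o(d^{-1/2})$. Taking $a_0=1/100$ in Proposition 7, we obtain whp
$$r^*\le(d_{\min}+1)^{-1/2}+O(d^{-1/2}).\tag{7}$$

**Proof of Theorem 1.** By passing to subsequences, we may assume that $d/\log n\to b\in[1,\infty]$ and that $d$ stays on one side of $\log^3n$. If $d>\log^3n$, use (3), Lemma 4 and (K4). So assume $d\le\log^3n$.

If $b=1$, then $d_{\min}=o(d)$ whp, and (7) is the required upper bound. Lemma 3 with $R=1$ gives
$$r^*\ge(d_{\min}+1)^{-1/2}-(d_{\min}+1)/n.$$
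This is also true when $d_{\min}=0$.

If $b>1$, let $a=a(b)$ and choose $a_0<a$. Whp there are no low nodes, so Proposition 7 gives $\sqrt d\,r^*\le\Lambda(1/a)+o(1)$. For $a\ge1/2$, Lemma 4 matches this bound.

For $a<1/2$, apply Lemma 3 at a node of minimum degree. By Lemma 5(a) and (c), $n_{t+1}/n_t=(1+O(\varepsilon))d$ for $1\le t<R$. Put $\alpha=1/a$. The off-diagonal entries of $\sqrt d\,T$ are then within $O(\varepsilon)$ of $\sqrt\alpha,1,\ldots,1$.

The infinite tridiagonal matrix with these entries has eigenvalue $\Lambda(\alpha)$, with the square-summable eigenvector
$$z_0=\alpha^{-1/2},\qquad z_t=(\alpha-1)^{-t/2}\quad(t\ge1).$$
Taking $R$ large and $\varepsilon$ small gives $\sqrt d\,r^*\ge\Lambda(1/a)-o(1)$ whp. Finally, $\Lambda(1/a)=1/\sqrt{a(1-a)}$. □

## 5. Dense networks

Now fix $p\in(0,1)$. For feasible $W$, the matrix $M=\sqrt n(W-J)$ equals $-n^{-1/2}$ on the non-edges. We will construct a matrix $S$ with semicircular spectrum such that a multiple of $h(S)$ nearly has these entries. The remainder $S-h(S)$ will give the matching dual bound.

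We build $S$ from graph matrices [1]. Iterating entrywise corrections in this basis, and analyzing them through orthogonal polynomials, is the method of Potechin and Xu [18]; see also [8,12]. Lemma 9 is a version of their semicircle principle, which we prove in the form needed here. The scalar recursion of Section 5.2, and the removal of the linear term, follow ideas from approximate message passing [6,14].

### 5.1. Graph matrices

Let $\xi_{ij}=(A_{ij}-p)/\sqrt{pq}$ for $i\ne j$, and $\xi_{ii}=0$. Off the diagonal, $\xi_{ij}^2=1+\kappa\xi_{ij}$ with $\kappa=(q-p)/\sqrt{pq}$.

A *diagram* $\alpha$ is a simple graph with an ordered pair of roots, possibly equal, in which only roots may be isolated. It has $|\alpha|$ vertices, and its *size* is its number of vertices plus edges. Define
$$Z_\alpha(i,j)=n^{-(|\alpha|-1)/2}\sum_\varphi\prod_{\{u,v\}\in E(\alpha)}\xi_{\varphi(u)\varphi(v)},$$
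where $\varphi$ runs over the injective maps from the vertices to $\{1,\ldots,n\}$ that send the roots to $i$ and $j$. Exchanging the roots gives $\alpha^{\mathrm T}$.

We define *blocks* and *chains* recursively.

- The single edge $e$, rooted at its two ends, is a block.
- A chain $\beta_1\cdots\beta_k$ is a sequence of blocks glued end to end at their roots. For $k=0$ it is a single vertex, with matrix $I$.
- For $k\ge2$, adding an edge between the roots of a chain gives a block, called its *closure*.

A block has no cut vertex, so a chain determines its sequence of blocks. By induction, blocks and chains have no nontrivial automorphism fixing the roots.

**Lemma 8.** *Let $\beta$ be a block and $\alpha$ a diagram, with $|\alpha|+|\beta|\le n$. Then $Z_\beta Z_\alpha=\sum_\gamma c_\gamma Z_\gamma$, where the size of each $\gamma$ is at most the sum of the two sizes, and $\sum|c_\gamma|\le(2|\alpha|)^{C(\beta,p)}$. If $\alpha=\beta_1\cdots\beta_k$ is a chain, then*
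$$Z_\beta Z_\alpha-Z_{\beta\beta_1\cdots\beta_k}-1\{k\ge1,\ \beta_1=\beta^{\mathrm T}\}\,Z_{\beta_2\cdots\beta_k}$$
*is $n^{-1/2}$ times a sum of the same kind.*

**Proof.** Group the terms of the product according to which vertices of $\beta$ and $\alpha$ receive equal labels. There are at most $(|\alpha|+1)^{|\beta|}$ patterns. Each gives a glued graph, rooted at the first root of $\beta$ and the second root of $\alpha$. Let $\mathcal O$ be its set of shared vertices. This set contains the second root of $\beta$, which is glued to the first root of $\alpha$.

Using $\xi_{ij}^2=1+\kappa\xi_{ij}$, either delete each doubled edge or keep one copy with a factor $\kappa$. Let $\mathcal I\subseteq\mathcal O$ be the set of nonroot vertices that become isolated. Summing over their labels gives a factor $n^{|\mathcal I|}(1+O(|\alpha|/n))$. After normalization, the remaining diagram has coefficient of order $n^{(|\mathcal I|+1-|\mathcal O|)/2}$.

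Every edge at a vertex of $\mathcal I$ was doubled, so its other end lies in $\mathcal O$. Since $\beta$ is connected and its first root is not in $\mathcal I$, we cannot have $\mathcal I=\mathcal O$. This proves the first claim.

For the second claim we must find the terms with $|\mathcal I|=|\mathcal O|-1$. If $\mathcal I$ is empty, the term is $Z_{\beta\beta_1\cdots\beta_k}$. Otherwise write $\mathcal O=\mathcal I\cup\{w\}$. As $\beta-w$ is connected, $\mathcal I$ contains all of its vertices. Hence $w$ is the first root of $\beta$, and all edges of $\beta$ were doubled and deleted.

This copy of $\beta$ in $\alpha$ has no cut vertex and contains the first root of $\alpha$, so it lies in $\beta_1$. Since $\beta_1-w$ is connected and all edges at $\mathcal I$ were doubled, the copy is all of $\beta_1$. The second root of $\beta_1$ is either a root of the product or has an edge outside $\beta_1$. It is therefore $w$. Thus the pattern is the unique isomorphism of $\beta^{\mathrm T}$ with $\beta_1$, and it contributes $(1+O(|\alpha|/n))Z_{\beta_2\cdots\beta_k}$. □

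A finitely supported real vector $s=(s_\beta)$, indexed by blocks, is *symmetric* if $s_{\beta^{\mathrm T}}=s_\beta$. For such a vector put
$$S=\sum_\beta s_\beta Z_\beta,\qquad S^{(k)}=\sum_{\beta_1,\ldots,\beta_k}s_{\beta_1}\cdots s_{\beta_k}Z_{\beta_1\cdots\beta_k}.$$
Let $U_0=1$, $U_1=x$ and $U_{k+1}=xU_k-U_{k-1}$. These are the orthonormal polynomials of $\sigma$.

**Lemma 9.** *Fix a symmetric unit vector $s$ and a polynomial $P$. The following hold whp.*

*(a) For $k\le(\log\log n)^2$, the row norms of $U_k(S)-S^{(k)}$ are at most $n^{-0.4}$.*

*(b) For fixed $k\ge1$, the entries of $S^{(k)}$ are $O(n^{-0.49})$ and its row sums are $O(n^{0.01})$.*

*(c) Uniformly in $i$, $P(S)_{ii}=\int P\,d\sigma+o(1)$.*

*(d) The row norms of $(P\,1_{\{|x|>3\}})(S)$ are $o(1/\log n)$.*

**Proof.** There are $n^{o(1)}$ diagrams $\gamma$ of size at most $(\log\log n)^3$. Two terms in an entry of $Z_\gamma$ are orthogonal unless they use the same edges, and hence the same labels. So the second moment of an entry is at most $|\gamma|!/n$ for distinct roots, and $|\gamma|!$ for equal roots.

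Apply (K5) with $r=300$ and take a union bound. Whp all of these $Z_\gamma$ have off-diagonal entries at most $n^{-0.49}$ and diagonal entries at most $n^{0.01}$ in magnitude. A row sum of a chain matrix is a diagonal entry for the same graph with both roots placed at the first root. This proves (b).

By Lemma 8 and $\sum s_\beta s_{\beta^{\mathrm T}}=1$, we have $SS^{(k)}=S^{(k+1)}+S^{(k-1)}+n^{-1/2}E_k$ for $k\ge1$. Here $E_k$ is a combination of diagram matrices of size $O(k)$, whose coefficients have absolute sum $e^{O(k)}$. The matrices $\Delta_k=\sqrt n(U_k(S)-S^{(k)})$ satisfy
$$\Delta_0=\Delta_1=0,\qquad\Delta_{k+1}=S\Delta_k-\Delta_{k-1}+E_k.$$
By Lemma 8 and induction, $\Delta_k$ is a combination of diagram matrices of size $O(k)$, with absolute coefficient sum $(2k)^{O(k)}=n^{o(1)}$. This proves (a). Part (c) follows because $S^{(k)}$ has zero diagonal for $k\ge1$.

The coefficients of $x^{2k}$ in the basis $U_j$ are nonnegative, and they sum to at most $4^k$ because $U_j(2)\ge1$. So (a) gives $(S^{2k})_{ii}\le4^k$ for $k=\lfloor(\log\log n)^2/2\rfloor$. For large $n$ we have $P(x)^21_{\{|x|>3\}}\le C_P(x/3)^{2k}$. The squared row norms in (d) are therefore at most $C_P(4/9)^k=o(\log^{-2}n)$. □

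By (c), the eigenvalue distribution of $S$ converges to $\sigma$, with all its moments. Also, for any fixed symmetric $z$, the matrix $\sum z_\beta Z_\beta$ has row norms $\|z\|+o(1)$.

### 5.2. An approximate fixed point

Let $\lambda=(\theta m)^{-1/2}$, so that $\lambda\theta=c(p)$ and $\lambda m=1/c(p)$. Write $h=\sum h_kU_k$, where $h_1=q$, and put
$$g=\lambda(h-qx)=\sum_{k\ge3}g_kU_k.$$
Since $\int h^2d\sigma=q-\theta m$,
$$1+\sum g_k^2=\lambda^2pq.\tag{8}$$
We also need
$$\sum kg_k^2\le\lambda^2pq.\tag{9}$$
To prove this, use the identity
$$\frac{U_k(x)-U_k(y)}{x-y}=\sum_{i+j=k-1}U_i(x)U_j(y).$$
Under $\sigma\otimes\sigma$, the divided difference of a polynomial $\sum P_kU_k$ thus has mean $P_1$ and second moment $\sum kP_k^2$. If the derivative lies in $[0,1]$ on $[-2,2]$, it follows that $\sum kP_k^2\le P_1$. The Bernstein polynomials of $h$ have this property and converge uniformly to $h$. Hence $\sum kh_k^2\le q$, which gives (9).

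Consider
$$\psi(t)=\frac{1+\sum g_k^2t^k}{1+\sum g_k^2},\qquad 0\le t\le1.$$
This function is increasing and strictly convex, with $\psi(1)=1$. By (8) and (9), $\psi'(1)\le1$. So $\psi(t)>t$ for $t<1$, and the iterates $\psi^j(0)$ tend to one.

Fix a small $\varepsilon>0$. Below, a bound $O(\varepsilon)$ holds whp, with a constant independent of $\varepsilon$. Choose $j$ with $\psi^j(0)>1-\varepsilon^2/2$. Then choose an odd polynomial $\tilde g=\sum_{k\ge3}\tilde g_kU_k$ within $\varepsilon$ of $g$ on $[-3,3]$. Take it close enough that the corresponding function $\tilde\psi$ also has $\tilde\psi^j(0)>1-\varepsilon^2/2$. Put
$$f=\lambda qx+\tilde g,\qquad\nu=\Big(1+\sum\tilde g_k^2\Big)^{1/2}=\lambda\sqrt{pq}+O(\varepsilon).$$
Then $|f-\lambda h|\le\varepsilon$ on $[-3,3]$.

Define $\Phi(s)$ to have coefficient $1/\nu$ at $e$, and coefficient $\tilde g_ks_{\beta_1}\cdots s_{\beta_k}/\nu$ at the closure of $\beta_1\cdots\beta_k$. Then
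$$\langle\Phi(s),\Phi(s')\rangle=\tilde\psi(\langle s,s'\rangle),$$
and $\Phi$ maps symmetric unit vectors to symmetric unit vectors. Start from the unit vector at $e$, whose inner product with its image is positive. Let $s$ be its $j$th iterate and let $s'=\Phi(s)$. Then $\langle s,s'\rangle\ge\tilde\psi^j(0)$, so $\|s-s'\|\le\varepsilon$.

Let $S$ and $S'$ be the matrices of $s$ and $s'$, and let $N=\sum\tilde g_kS^{(k)}$. The entrywise product with $\xi$ turns a chain of length at least two into its closure. We therefore have the exact identity
$$\nu S'=\xi\circ(n^{-1/2}\mathbf 1\mathbf 1^{\mathrm T}+N).$$
Define
$$X=N+\sqrt{q/p}\,\nu S',\qquad Y=\sqrt{p/q}\,\nu S'-N.$$
The matrix $\xi$ equals $\sqrt{q/p}$ on edges and $-\sqrt{p/q}$ on non-edges. Hence
$$X_{ij}=-n^{-1/2}\text{ on non-edges},\qquad Y_{ij}=n^{-1/2}\text{ on edges}.\tag{10}$$
Both $X$ and $Y$ are symmetric, with zero diagonal and row sums $O(n^{0.01})$. By Lemma 9 and $\|s-s'\|\le\varepsilon$, the matrices
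$$X-f(S)\quad\text{and}\quad Y-(\lambda S-f(S))\tag{11}$$
have row norms $O(\varepsilon)$ and entries $O(n^{-0.4})$.

### 5.3. The lower bound

By (10), the matrix $Y'=Y-n^{-1/2}(\mathbf 1\mathbf 1^{\mathrm T}-I)$ is supported on the non-edges. If a symmetric matrix $M$ equals $-n^{-1/2}$ there, then
$$\langle M,Y'\rangle=-n^{-1/2}\mathbf 1^{\mathrm T}Y'\mathbf 1=n+o(n).$$
Let $Q=\lambda(S-h(S))$. By (11) and Lemma 9(d), $\|Y-Q\|_F=O(\varepsilon)\sqrt n$. Since $\|Y'-Y\|_*\le2\sqrt n$, it follows that $\|Y'-Q\|_*=O(\varepsilon)n$. Thus
$$\langle M,Q\rangle\ge n-o(n)-O(\varepsilon)n\|M\|.\tag{12}$$
On the other hand,
$$\|Q\|_*=(\lambda m+o(1))n=(1/c(p)+o(1))n.\tag{13}$$
As $\varepsilon$ is arbitrary, whp $\sqrt n\,r^*\ge c(p)-o(1)$.

### 5.4. Exactly feasible weights

The errors in (11) are small in row norm, but we need control of the spectral norm. We get it by holding back a few random edges and using them to center the error.

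Fix $p_1<p$. Generate $G$ by drawing $G_1=G(n,p_1)$ and then adding each non-edge independently with probability $\rho=(p-p_1)/(1-p_1)$. Let $B_{ij}$ indicate the added edges. Apply Section 5.2 to $G_1$, and put
$$M_0=(f\,1_{[-3,3]})(S),\qquad E=M_0-X.$$
Then $\|M_0\|\le c(p_1)+\varepsilon$. By (11) and Lemma 9(d), $E$ has row norms $O(\varepsilon)$ and entries $o(1/\log n)$. Constants may now depend on $p$ and $p_1$.

Let $E'_{ij}=E_{ij}(1-B_{ij}/\rho)$ on the non-edges of $G_1$, and $E'_{ij}=0$ elsewhere. Given $G_1$, these entries are independent and centered. By (K1), $\|E'\|=O(\varepsilon)$. The matrix $M_1=M_0-E'$ agrees with $X$ on the non-edges of $G$, so it equals $-n^{-1/2}$ there. Moreover,
$$\|M_1\|\le c(p_1)+O(\varepsilon).\tag{14}$$

It remains to correct the row sums $u=M_1\mathbf 1$. We have $\|u\|=O(\sqrt n)$ by (14). Since $M_1=X+E-E'$, we also have $\|u\|_\infty=O(\varepsilon)\sqrt n$. For the graph $G$, whp
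$$D+A\succeq(d_{\min}-\|\bar A\|)I\succeq(pn/2)I.$$
The solution of $(D+A)v=u$ therefore has $\|v\|=O(n^{-1/2})$. From $d_i|v_i|\le|u_i|+\sqrt n\|v\|$ we get $\|v\|_\infty=O(\varepsilon)/\sqrt n$.

Let $V=\mathbf{diag}(v)$ and $M_2=M_1-VA-AV$. Then $M_2\mathbf 1=0$, and $M_2$ agrees with $M_1$ on the non-edges. With $\Pi=I-J$,
$$M_2=\Pi M_2\Pi=\Pi(M_1-V\bar A-\bar AV)\Pi,$$
so $\|M_2\|\le c(p_1)+O(\varepsilon)$. The matrix $W=J+M_2/\sqrt n$ is feasible. Let $\varepsilon\to0$ and then $p_1\to p$. Since $c$ is continuous, whp $\sqrt n\,r^*\le c(p)+o(1)$.

### 5.5. Eigenvalues of optimal weights

Let $W$ be optimal and $M=\sqrt n(W-J)$, so that $\|M\|=c(p)+o(1)$. Let $\mu_i$ and $\omega_i$ be the eigenvalues of $M$ and of the matrix $Q$ of Section 5.3, both in decreasing order. We have $\langle M,Q\rangle\le\sum\mu_i\omega_i$. So (12) and (13) give
$$\sum_i\big(\|M\||\omega_i|-\mu_i\omega_i\big)=O(\varepsilon)n,$$
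and every term is nonnegative.

Choose $t>0$, depending only on $p$ and $\eta$, so that whp at least $(\sigma([\theta,2])-\eta/2)n$ of the $\omega_i$ exceed $t$. Each such index with $\mu_i<(1-\eta)\|M\|$ contributes at least $t\eta\|M\|$ to the sum. For small $\varepsilon$ there are at most $\eta n/2$ of these indices. The same argument applies at the negative end. This completes the proof of Theorem 2. □

## 6. Examples

The large example of [21] has $d=20\approx2.17\log n$, well below the transition. Its minimum degree is not reported, but the most likely values are 5 and 6. For these values the formula of Theorem 1 gives 0.488 and 0.469, whereas $2/\sqrt d=0.447$. The computed value 0.473 is consistent with a rate set by the least connected node. An asymptotic formula cannot, however, certify a graph of this size.

Constant edge weights do much worse in this regime. A common weight $w$ gives $W_{ii}=1-wd_i$, so
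$$\|W-J\|\ge\frac{d_{\max}-d_{\min}}{d_{\max}+d_{\min}}-\frac1n,$$
where $d_{\max}$ is the maximum degree. If $d/\log n\to b\in(1,\infty)$, this stays bounded away from zero. The weights (4) give a factor that tends to zero.

For dense networks, Table 1 compares the optimal constant (1) with the constant in the bound (3) for degree-based weights. The last row is the asymptotic lower bound of Theorem 2 on the total fraction of eigenvalues near $\pm r^*$.

**Table 1.** Constants for fixed edge probability

| $p$ | 0.1 | 0.5 | 0.9 |
|---|---|---|---|
| Degree-based, $2\sqrt{q/p}$ | 6.00 | 2.00 | 0.667 |
| Optimal, $c(p)$ | 4.80 | 1.326 | 0.401 |
| Fraction $2\sigma([\theta,2])$ | 0.216 | 0.613 | 0.925 |

## 7. Extensions

### 7.1. Dropping the row sums

Feige and Grinberg [9] define $\bar\rho(G)$ as the least spectral radius of a symmetric matrix with ones on the diagonal and on the edges of $G$. The lower bound of Section 5.3 does not use the row sums. The matrix $M_1$ of Section 5.4 has diagonal entries $o(1)$, so resetting the diagonal of $-\sqrt nM_1$ to one changes its norm by $o(\sqrt n)$. Applying both facts to the complement graph gives, whp,
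$$\bar\rho(G(n,1/2))=(c(1/2)+o(1))\sqrt n\approx1.326\sqrt n.$$

### 7.2. Remaining cases

We have not treated $p\to1$, or the spectral radius of nonsymmetric weight matrices. Theorem 2 also does not determine the optimal constant when the weights must be nonnegative.
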